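\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\bs}[1]{\boldsymbol{#1}}
\newcommand{\bw}{\bs{w}}
\newcommand{\bx}{\bs{x}}
\newcommand{\by}{\bs{y}}
\newcommand{\be}{\bs{e}}
\newcommand{\bu}{\bs{u}}
\newcommand{\bb}{\bs{b}}
\newcommand{\bff}{\bs{f}}
\newcommand{\beb}{\bar{\bs{e}}}
\newcommand{\bpsi}{\bs{\psi}}
\newcommand{\bphi}{\bs{\phi}}
\newcommand{\bxi}{\bs{\xi}}
\newcommand{\bA}{\bs{A}}
\newcommand{\bC}{\bs{C}}
\newcommand{\bR}{\bs{R}}
\newcommand{\bI}{\bs{I}}
\newcommand{\cA}{\bs{\mathcal{A}}}
\newcommand{\cB}{\bs{\mathcal{B}}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\Sgn}{Sgn}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\med}{med}
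\DeclareMathOperator*{\argmin}{argmin}

\begin{document}
\title{Exact Worst-Case Error of Proximal Multitask Diffusion LMS in the Small Step-Size Limit}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the multitask diffusion LMS of Nassif, Richard, Ferrari, and Sayed, in which clusters of nodes cooperate through a node-wise proximal step on $\ell_1$-norm coregularizers. Its bias is known to be at most $\gamma\sqrt M/\nu$, where $M$ is the task length, $\gamma$ the largest total regularization weight at a node, and $\nu$ the smallest covariance eigenvalue. We determine how far this bound can be lowered for independent data, a fixed regularization strength, and a common step-size tending to zero. If the clusters use primitive doubly stochastic combination matrices and adjacent tasks differ in at most $S$ entries, the worst-case steady-state network mean-square deviation is exactly $(\gamma/\nu)^2[S+(M-S)/9]$. The term $(M-S)/9$ is absent both for the minimizer of the regularized cost and for a subgradient step. For $1\le S\le M-3$, the worst case is approached with correlated Gaussian regressors and Gaussian noise. For the same combination matrices and unrestricted tasks, the worst-case mean-square distance to the regularized minimizer is exactly $(\gamma/\nu)^2M/4$. Finally, for diagonal covariances and primitive left-stochastic matrices whose Perron entries vary by a factor $r$, the worst-case bias of an entry common to all tasks is exactly $\frac{r}{r+2}\cdot\frac{\gamma}{\nu}$.
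\end{abstract}

\section{Introduction}

We examine the accuracy that an adaptive network can guarantee when its nodes estimate several related parameter vectors from streaming data. The nodes form clusters, with one vector, or task, per cluster. Within a cluster, estimates are combined by diffusion~\cite{sayed2014}. Between clusters, cooperation is induced by a coregularizer. Squared Euclidean coregularizers suit tasks that vary smoothly~\cite{chen2014}, whereas $\ell_1$-norm coregularizers suit tasks that differ in only a few entries. The latter were first handled by subgradients~\cite{nassif2015}. Nassif, Richard, Ferrari, and Sayed~\cite{nassif2016} then introduced a forward-backward strategy in which every node evaluates a proximal operator while holding the estimates of its neighbors fixed. The survey~\cite{nassif2020} places this strategy in context.

Two kinds of guarantee are available for it. The first concerns the distance to the true tasks. By an argument of the type used in~\cite{dilorenzo2013}, Theorem~1 of~\cite{nassif2016} bounds the steady-state bias of each node. For a small common step-size $\mu$, it gives
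\begin{equation}\label{eq:old}
\text{squared bias}\;\le\;\frac{\gamma^2}{\nu^2}\,M,
\end{equation}
where $M$ is the length of the tasks, $\gamma$ is the largest total regularization weight at a node, and $\nu$ is the smallest covariance eigenvalue. The second kind concerns the distance to the minimizer of the regularized cost. Zgheib, Calatroni, Antonini, and Nassif~\cite{zgheib2025} treat single-node clusters with general strongly convex costs. They prove that the mean-square distance is $O(\mu)$ when the regularization strength is proportional to $\mu^\alpha$ with $\alpha\ge1/2$. For the $\ell_1$-norm, the regularization contributes up to $16\gamma^2M/\nu^2$ to the steady state of their per-node recursion.

Both analyses treat the proximal step as a bounded perturbation. They therefore do not use the sparsity that motivates the algorithm: \eqref{eq:old} is the same for identical tasks as for unrelated ones. If adjacent tasks differ in at most $S$ entries, the regularized minimizer satisfies a network-averaged version of~\eqref{eq:old} with $S$ in place of $M$ (Remark~\ref{rem:conservative}). It is natural to ask whether the algorithm does as well.

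We show that it does not, and we find the best possible replacement for $M$. The following statements concern independent data, primitive combination matrices within the clusters, the unweighted $\ell_1$-norm with a fixed strength, and the steady state in the limit $\mu\to0$.
\begin{enumerate}
\item For doubly stochastic combination matrices, the worst-case network mean-square deviation (MSD) equals
\begin{equation}\label{eq:main}
\frac{\gamma^2}{\nu^2}\Big(S+\frac{M-S}{9}\Big).
\end{equation}
This value is approached with white regressors and skewed data for every $S$, and with correlated Gaussian regressors and Gaussian noise for $1\le S\le M-3$. In the Gaussian example, a single distinct entry suffices to bias every shared entry by nearly $\gamma/(3\nu)$, although the regularized minimizer recovers all shared entries exactly.
\item For doubly stochastic matrices and unrestricted tasks, the worst-case network mean-square distance to the regularized minimizer equals $\gamma^2M/(4\nu^2)$. Four single-node clusters suffice to approach it. For LMS costs and the network average, the constant $16$ from~\cite{zgheib2025} can thus be lowered to $1/4$ and no further.
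\item For diagonal covariances and left-stochastic matrices whose Perron entries vary by a factor $r$ within a cluster, the worst-case bias of an entry common to all tasks equals $\frac{r}{r+2}\cdot\frac\gamma\nu$. If $r$ is unrestricted, \eqref{eq:old} therefore cannot be improved even when all tasks coincide.
\end{enumerate}
The upper bounds in items 1 and 3 also hold for the reweighted $\ell_1$-norm of~\cite{nassif2016}, and we prove that they remain sharp for it when the tasks coincide. Theorem~1 of~\cite{nassif2016} additionally describes the limiting error as $O(\mu)$. Our examples show that this description fails for a fixed regularization strength, even with identical tasks. The explicit bounds of that theorem are not affected.

Several ingredients come from earlier work. Coordinate-wise minimization is known to stall on fused penalties~\cite{friedman2007}, and our four-node example is an instance of that effect. Other parallel proximal schemes for total variation do reach the minimizer~\cite{kamilov2015}. The scalar proximal operator is a median~\cite{li2009}, the reduction of a diffusion recursion to its centroid is standard~\cite{chen2015,sayed2014}, and so is comparison for order-preserving maps that commute with constants~\cite{crandall1980}. To our knowledge, the sharp inequality of Section~\ref{sec:model} for the net force created by the proximal step is new, as are the resulting bounds in Section~\ref{sec:analysis} and the two-cluster networks of Section~\ref{sec:examples}.

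\textbf{Notation.} Vectors and matrices are set in boldface, and $\|\cdot\|$ is the Euclidean norm. Entry $m$ of $\be_k$ is written $e_{k,m}$, and $\be$ stacks the vectors $\be_k$ of all nodes. We write $x_+=\max\{x,0\}$, and $\med$ is the median. The set $\Sgn(x)$ is the subdifferential of $|x|$, so $\Sgn(0)=[-1,1]$, while $\sign(0)=0$. The cluster containing node $k$ is $\cC(k)$.

\section{Proximal multitask diffusion and its link forces}\label{sec:model}

\subsection{Network model and problem formulation}

The network has $N$ nodes. At time $i$, node $k$ observes a regressor $\bx_k(i)\in\mathbb R^M$ with covariance $\bR_{x,k}>0$, together with
\begin{equation}
d_k(i)=\bx_k^\top(i)\bw_k^o+z_k(i).
\end{equation}
The task $\bw_k^o$ depends only on $\cC(k)$. Neighbors in different clusters are assigned weights $p_{k\ell}=p_{\ell k}\ge0$, and $p_{k\ell}=0$ for all other pairs. A \emph{link} is an unordered pair with $p_{k\ell}>0$. Given $\eta>0$, let $\bw^\star$ minimize
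\begin{equation}\label{eq:cost}
\sum_k\E\,|d_k(i)-\bx_k^\top(i)\bw_k|^2+\eta\sum_k\sum_\ell p_{k\ell}\|\bw_k-\bw_\ell\|_1
\end{equation}
over the collections $\{\bw_k\}$ that are constant on clusters. With a common step-size, the strategy that~\cite{nassif2016} proposes for this problem is
\begin{equation}\label{eq:alg}
\left\{
\begin{aligned}
\bpsi_k(i+1)&=\bw_k(i)+\mu\sum_\ell c_{\ell k}\,\bx_\ell(i)\big[d_\ell(i)-\bx_\ell^\top(i)\bw_k(i)\big],\\
\bphi_k(i+1)&=\sum_\ell a_{\ell k}\,\bpsi_\ell(i+1),\\
\bw_k(i+1)&=\argmin_{\bw}\ \frac{\|\bw-\bphi_k(i+1)\|^2}{2\mu}+\sum_{\ell,m}\beta_{k\ell}^m(i)\,\big|w_m-\phi_{\ell,m}(i+1)\big|.
\end{aligned}\right.
\end{equation}
The matrices $\bA=[a_{\ell k}]$ and $\bC=[c_{\ell k}]$ are nonnegative and couple only neighbors within a cluster. The columns of $\bA$ and the rows of $\bC$ sum to one. Let $s_{\max}=\max_k\sum_\ell p_{k\ell}$, assumed positive. The coefficients $\beta^m_{k\ell}(i)$ and the constant $\gamma$ are
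\begin{align}
\beta_{k\ell}^m(i)&=\eta p_{k\ell},&\gamma&\triangleq\eta s_{\max}&&(\ell_1\text{-norm}),\\
\beta_{k\ell}^m(i)&=\frac{\eta p_{k\ell}}{\epsilon+|w_{k,m}(i-1)-w_{\ell,m}(i-1)|},&\gamma&\triangleq\frac{\eta s_{\max}}{\epsilon}&&(\text{reweighted }\ell_1\text{-norm}),
\end{align}
where $\epsilon>0$. In both cases the coefficients are symmetric, and $\beta_{k\ell}^m(i)\le\gamma p_{k\ell}/s_{\max}$. The initial condition $\bw(0)=\bw(-1)$ is deterministic and arbitrary. We set
\begin{equation}
\bR_k\triangleq\sum_\ell c_{\ell k}\bR_{x,\ell},\qquad \nu\triangleq\min_k\lambda_{\min}(\bR_k),
\end{equation}
and suppose that $\nu>0$.

The bias bound of~\cite[Theorem~1]{nassif2016} reads $\mu\gamma\sqrt M/(1-\|\cB\|_{b,\infty})$. Here $\cB=\cA^\top(\bI-\mu\,\mathrm{diag}\{\bR_k\})$ with $\cA=\bA\otimes\bI_M$, and the norm is the one induced by the largest Euclidean norm of a block. For small $\mu$ we have $\|\cB\|_{b,\infty}\le1-\mu\nu$, which gives~\eqref{eq:old}. Equality holds in all our examples, because their matrices $\bR_k$ have a common eigenvector with eigenvalue $\nu$.

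\subsection{Forces on the links}

For the rest of this section we fix one iteration and one entry $m$, and omit both indices. Thus $\phi_k$ and $w_k$ are the scalar input and output of the proximal step. We call
\begin{equation}
f_k\triangleq(w_k-\phi_k)/\mu
\end{equation}
the \emph{force} on node $k$. The optimality condition of the proximal step splits it among the links:
\begin{equation}\label{eq:forces}
f_k=\sum_\ell f_{k\ell},\qquad f_{k\ell}\in\beta_{k\ell}\Sgn(\phi_\ell-w_k).
\end{equation}
In particular, $|f_k|\le\gamma$.

A subgradient of the penalty in~\eqref{eq:cost} would satisfy $f_{k\ell}=-f_{\ell k}$, so its forces would sum to zero. The forces~\eqref{eq:forces} need not do so. Take a triangle with $\beta_{k\ell}=\gamma/2$ and inputs $(0,0,-\mu\gamma)$. Node $3$ rises by $\mu\gamma$. Nodes $1$ and $2$ stay in place, because the link between them pushes \emph{both} of its ends upward. The average force is $\gamma/3$. The next lemma restricts when a link can act in this way.

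\begin{lemma}\label{lem:link}
\textbf{\emph{(Action and reaction)}} Every link satisfies
\begin{equation}\label{eq:reaction}
(f_{k\ell}+f_{\ell k})(f_k+f_\ell)\le0.
\end{equation}
If $|\phi_\ell-\phi_k|>\mu\gamma$, then $f_{k\ell}=-f_{\ell k}=\beta_{k\ell}\sign(\phi_\ell-\phi_k)$.
\end{lemma}

\begin{proof}
We have $f_{k\ell}\in\beta_{k\ell}\Sgn(\phi_\ell-w_k)$ and $-f_{\ell k}\in\beta_{k\ell}\Sgn(w_\ell-\phi_k)$. The first argument minus the second equals $-\mu(f_k+f_\ell)$, so~\eqref{eq:reaction} follows from the monotonicity of $\Sgn$. Both arguments lie within $\mu\gamma$ of $\phi_\ell-\phi_k$, which proves the second claim.
\end{proof}

\subsection{A sharp bound on the net force}

We now show that the triangle above is extremal. To cover left-stochastic combination matrices, we give the nodes weights $\theta_k\in[1,r]$ and define
\begin{equation}
\kappa\triangleq\frac{r}{r+2},\qquad\text{so that}\quad r(1-\kappa)=2\kappa.
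\end{equation}
Call a link \emph{shared} if its two tasks agree in the entry under consideration, and \emph{distinct} otherwise. Let $\tau_k$ be the sum of $\beta_{k\ell}$ over the distinct links at $k$, and let $y_k\triangleq\phi_k-w_k^o$.

\begin{lemma}\label{lem:net}
\textbf{\emph{(Net force)}} Let $u:\mathbb R\to\mathbb R$ be nondecreasing and $1$-Lipschitz, with $u(0)=0$. Then
\begin{equation}\label{eq:net}
\sum_k\theta_k\,u(y_k)f_k\le\kappa\sum_k|u(y_k)|\,(\gamma\theta_k+2\tau_k)+2N\gamma^2\mu.
\end{equation}
\end{lemma}

\begin{proof}
We begin with a scalar inequality. On $[-1,1]$, define
\begin{equation}
\omega(f)=\begin{cases}(1-\kappa)f/(1-|f|),&|f|\le\kappa,\\ \kappa\sign(f),&|f|\ge\kappa.\end{cases}
\end{equation}
This function is odd and nondecreasing, and $|\omega|\le\kappa$. We claim that, for $f,h\in[-1,1]$ and $\theta\in[1,r]$,
\begin{equation}\label{eq:scalar}
\theta(f-\kappa)\le\omega(f)(f+h)+\kappa(f-h).
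\end{equation}
There are three cases.
\begin{itemize}
\item If $f\ge\kappa$, the right-hand side is $2\kappa f=r(f-\kappa f)\ge r(f-\kappa)\ge\theta(f-\kappa)$.
\item If $f\le-\kappa$, it is $-2\kappa h\ge-2\kappa\ge f-\kappa\ge\theta(f-\kappa)$.
\item If $|f|\le\kappa$, it is nonincreasing in $h$, and hence at least $\omega(f)(1+f)+\kappa f-\kappa$. Since $\omega(f)(1+f)\ge(1-\kappa)f$, this is at least $f-\kappa\ge\theta(f-\kappa)$.
\end{itemize}

Next, introduce the reaction
\begin{equation}
h_k\triangleq\sum_{\ell\ \mathrm{shared}}f_{\ell k}-\sum_{\ell\ \mathrm{distinct}}f_{k\ell},
\end{equation}
where the sums run over the links at $k$. Then $|h_k|\le\gamma$, and
\begin{equation}
f_k+h_k=\sum_{\ell\ \mathrm{shared}}(f_{k\ell}+f_{\ell k}),\qquad
f_k-h_k\le\sum_{\ell\ \mathrm{shared}}(f_{k\ell}-f_{\ell k})+2\tau_k.
\end{equation}
Put $u_k=u(y_k)_+$ and $\omega_k=\omega(f_k/\gamma)$. We apply~\eqref{eq:scalar} to $(f_k/\gamma,h_k/\gamma,\theta_k)$, multiply by $\gamma u_k$, and sum over $k$. This gives
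\begin{equation}\label{eq:summed}
\sum_k\theta_ku_k(f_k-\kappa\gamma)\le2\kappa\sum_ku_k\tau_k+\sum_{\{k,\ell\}\ \mathrm{shared}}T_{k\ell},
\end{equation}
where
\begin{equation}
T_{k\ell}=(f_{k\ell}+f_{\ell k})(u_k\omega_k+u_\ell\omega_\ell)+\kappa(f_{k\ell}-f_{\ell k})(u_k-u_\ell).
\end{equation}

On a shared link, $y_\ell-y_k=\phi_\ell-\phi_k$. Suppose this difference exceeds $\mu\gamma$ in magnitude. By Lemma~\ref{lem:link}, the first term of $T_{k\ell}$ vanishes, and the second is nonpositive because $u$ is nondecreasing. In the remaining case, $|u_k-u_\ell|\le\mu\gamma$, and we write
\[
u_k\omega_k+u_\ell\omega_\ell=u_k(\omega_k+\omega_\ell)+(u_\ell-u_k)\omega_\ell.
\]
Since $\omega$ is odd and nondecreasing, $\omega_k+\omega_\ell$ is either zero or has the sign of $f_k+f_\ell$. By~\eqref{eq:reaction}, its product with $f_{k\ell}+f_{\ell k}$ is nonpositive. Hence
\[
T_{k\ell}\le\kappa\mu\gamma\big(|f_{k\ell}+f_{\ell k}|+|f_{k\ell}-f_{\ell k}|\big)\le2\mu\gamma\beta_{k\ell}.
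\]
The last sum in~\eqref{eq:summed} is therefore at most $N\gamma^2\mu$.

This handles the positive part of $u$. For the negative part, reverse the signs of all inputs, tasks, and forces, and replace $u(x)$ by $-u(-x)$. Adding the two inequalities gives~\eqref{eq:net}.
\end{proof}

\section{Steady-state analysis}\label{sec:analysis}

\subsection{Error vector recursion}

Let $\be_k(i)\triangleq\bw_k(i)-\bw_k^o$ and $\by_k(i)\triangleq\bphi_k(i)-\bw_k^o$, and let $\bff_k(i)$ collect the forces in the $M$ entries. Algorithm~\eqref{eq:alg} becomes
\begin{equation}\label{eq:error}
\by_k(i+1)=\sum_\ell a_{\ell k}\big[(\bI-\mu\bR_\ell)\be_\ell(i)+\mu\bxi_\ell(i)\big],\qquad
\be_k(i+1)=\by_k(i+1)+\mu\bff_k(i+1),
\end{equation}
with the gradient noise
\begin{equation}
\bxi_k(i)\triangleq\sum_\ell c_{\ell k}\Big[\bx_\ell(i)z_\ell(i)+\big(\bR_{x,\ell}-\bx_\ell(i)\bx_\ell^\top(i)\big)\be_k(i)\Big].
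\end{equation}

\begin{assumption}\label{as:data}
(Independent data) All regressors and noise samples are mutually independent and zero-mean, and their laws do not depend on time. The regressors have finite fourth moments and the noises have finite variances.
\end{assumption}

Given the past, $\bxi_k(i)$ then has mean zero and second moment at most $K_0(1+\|\be_k(i)\|^2)$, for some constant $K_0$. When $\bC=\bI$, this constant depends only on which data laws occur in the network.

\begin{assumption}\label{as:prim}
(Primitive clusters) The block of $\bA$ belonging to each cluster is a primitive matrix.
\end{assumption}

Let $\bs\theta$ solve $\bA\bs\theta=\bs\theta$, scaled so that its smallest entry in each cluster is $1$. We call $r\triangleq\max_k\theta_k$ the \emph{Perron ratio}. It equals $1$, and $\kappa=1/3$, exactly when $\bA$ is doubly stochastic. For the uniform averaging rule, $\theta_k$ is proportional within each cluster to the size of the intra-cluster neighborhood of $k$.

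The centroid of the cluster of $k$ is
\begin{equation}
\beb_k(i)\triangleq\sum_{\ell\in\cC(k)}\theta_\ell\be_\ell(i)\Big/\sum_{\ell\in\cC(k)}\theta_\ell.
\end{equation}
By~\eqref{eq:error}, every cluster $\cC$ satisfies
\begin{equation}\label{eq:centroid}
\sum_{k\in\cC}\theta_k\big[\beb_k(i+1)-\beb_k(i)\big]=\mu\sum_{k\in\cC}\theta_k\big[\bff_k(i+1)-\bR_k\be_k(i)+\bxi_k(i)\big].
\end{equation}

From now on, a relation containing $O(\cdot)$ is asserted for all sufficiently small $\mu$ and then for all sufficiently large $i$. Its constants may depend on the network, the data laws, and the regularizer, but not on $\mu$, $i$, or the initial condition. We repeatedly use the following fact: if $0<\mu\lambda<1$ and $a(i+1)\le(1-\mu\lambda)a(i)+\mu b$ for large $i$, then $\limsup_i a(i)\le b/\lambda$.

\begin{lemma}\label{lem:centroid}
\textbf{\emph{(Reduction to centroids)}} Under Assumptions~\ref{as:data} and~\ref{as:prim},
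\begin{gather}
\E\|\be_k(i)\|^2\le\gamma^2M/\nu^2+O(\mu),\label{eq:crude}\\
\E\|\be_k(i)-\beb_k(i)\|^2+\E\|\by_k(i+1)-\beb_k(i)\|^2=O(\mu^2).\label{eq:spread}
\end{gather}
Moreover, let $V_k:\mathbb R^M\to\mathbb R$ be fixed functions with Lipschitz gradients that depend only on $\cC(k)$. Then $V(i)\triangleq\sum_k\theta_k\E V_k(\beb_k(i))$ satisfies
\begin{equation}\label{eq:drift}
V(i+1)=V(i)+\mu\sum_k\theta_k\,\E\Big\{\nabla V_k(\beb_k(i))^\top\big[\bff_k(i+1)-\bR_k\beb_k(i)\big]\Big\}+O(\mu^2).
\end{equation}
The only property of the forces needed here is $|f_{k,m}|\le\gamma$.
\end{lemma}

\begin{proof}
Let $a(i)=\max_k\E\|\be_k(i)\|^2$. For small $\mu$, Jensen's inequality gives
\[
\E\|\by_k(i+1)\|^2\le(1-\mu\nu)^2a(i)+\mu^2K_0(1+a(i)).
\]
Since $\|\by_k+\mu\bff_k\|^2\le\|\by_k\|^2/(1-\mu\nu)+\mu\|\bff_k\|^2/\nu$, we obtain
\[
a(i+1)\le(1-\mu\nu)a(i)+2\mu^2K_0(1+a(i))+\mu\gamma^2M/\nu.
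\]
This proves~\eqref{eq:crude}.

It follows that $\be(i+1)=\cA^\top\be(i)+\mu\bs g(i)$ with $\E\|\bs g(i)\|^2=O(1)$. Let $\bs\Pi$ be the projection that maps $\be$ to $\beb$. Then $\bs\Pi\cA^\top=\cA^\top\bs\Pi=\bs\Pi$, so
\[
\be(i+1)-\beb(i+1)=(\cA^\top-\bs\Pi)(\be(i)-\beb(i))+\mu(\bI-\bs\Pi)\bs g(i).
\]
The powers of $\cA^\top-\bs\Pi$ decay geometrically by Assumption~\ref{as:prim}. Minkowski's inequality therefore shows that $\be(i)-\beb(i)$ is $O(\mu)$ in root mean square. The same holds for $\beb(i+1)-\beb(i)=\mu\bs\Pi\bs g(i)$ and for $\be(i+1)-\by(i+1)$. This proves~\eqref{eq:spread}.

Finally, expand $V_k$ to first order at $\beb_k(i)$. The remainder has expectation $O(\mu^2)$. Insert~\eqref{eq:centroid} in the linear term. The noise contributes zero in expectation, and replacing $\bR_k\be_k(i)$ by $\bR_k\beb_k(i)$ costs $O(\mu^2)$ by~\eqref{eq:crude}, \eqref{eq:spread}, and the Cauchy--Schwarz inequality.
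\end{proof}

\subsection{Deviation from the tasks}

\begin{theorem}\label{th:sparse}
\textbf{\emph{(Sparse task differences)}} Let Assumptions~\ref{as:data} and~\ref{as:prim} hold with $\bA$ doubly stochastic. Suppose that $\bw_k^o$ and $\bw_\ell^o$ differ in at most $S$ entries on every link. Then, for the $\ell_1$-norm and for the reweighted $\ell_1$-norm,
\begin{equation}
\frac1N\sum_k\E\|\bw_k(i)-\bw_k^o\|^2\le\frac{\gamma^2}{\nu^2}\Big(S+\frac{M-S}{9}\Big)+O(\mu).
\end{equation}
\end{theorem}

\begin{proof}
Let $\tau_{k,m}$ be the quantity $\tau_k$ for entry $m$. Then $0\le\tau_{k,m}\le\gamma$ and $\sum_m\tau_{k,m}\le S\gamma$. Hence
\[
\sum_m\Big(\frac{\gamma+2\tau_{k,m}}3\Big)^2\le\frac{\gamma^2(M+8S)}9\triangleq B^2.
\]
Apply Lemma~\ref{lem:net} with $r=1$ and $u(x)=x$ to each entry. The Cauchy--Schwarz inequality gives
\[
\by(i+1)^\top\bff(i+1)\le\sqrt N\,B\,\|\by(i+1)\|+2NM\gamma^2\mu.
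\]
By~\eqref{eq:spread}, we may replace $\by(i+1)$ by $\beb(i)$ at a cost of $O(\mu)$ in expectation. Relation~\eqref{eq:drift} with $V_k=\|\cdot\|^2$ then yields
\begin{equation}\label{eq:energy}
\begin{aligned}
\E\|\beb(i+1)\|^2&\le(1-2\mu\nu)\E\|\beb(i)\|^2+2\mu\sqrt N B\,\E\|\beb(i)\|+O(\mu^2)\\
&\le(1-\mu\nu)\E\|\beb(i)\|^2+\mu NB^2/\nu+O(\mu^2).
\end{aligned}
\end{equation}
Thus $\E\|\beb(i)\|^2\le NB^2/\nu^2+O(\mu)$. The claim follows from $\|\be\|^2=\|\beb\|^2+\|\be-\beb\|^2$ and~\eqref{eq:spread}.
\end{proof}

For diagonal covariances we can bound each entry at each node, and $\bA$ need not be doubly stochastic.

\begin{theorem}\label{th:perron}
\textbf{\emph{(Left-stochastic combination)}} Let Assumptions~\ref{as:data} and~\ref{as:prim} hold, with Perron ratio $r$ and diagonal matrices $\bR_{x,k}$. Set $\kappa_m=r/(r+2)$ if entry $m$ is common to all tasks, and $\kappa_m=1$ otherwise. Then, for either coregularizer and every node $k$,
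\begin{equation}\label{eq:entry}
\E\big(|e_{k,m}(i)|-\kappa_m\gamma/\nu\big)_+^2=O(\mu).
\end{equation}
In particular, if all but at most $S$ entries are common to all tasks, then
\begin{equation}\label{eq:worstnode}
\max_k\E\|\bw_k(i)-\bw_k^o\|^2\le\frac{\gamma^2}{\nu^2}\Big(S+\frac{r^2(M-S)}{(r+2)^2}\Big)+O(\sqrt\mu).
\end{equation}
\end{theorem}

\begin{proof}
Let $u(x)=\sign(x)(|x|-\kappa_m\gamma/\nu)_+$ and $V_k(\bx)=u(x_m)^2/2$. The only nonzero partial derivative of $V_k$ is $u(x_m)$. Write $u_k=u(\bar e_{k,m}(i))$. We have
\[
\sum_k\theta_k\E\{u_kf_{k,m}(i+1)\}\le\kappa_m\gamma\sum_k\theta_k\E|u_k|+O(\mu).
\]
When $\kappa_m=1$, this follows from $|f_{k,m}|\le\gamma$. For a common entry, it follows from Lemma~\ref{lem:net} with $\tau_k=0$, together with~\eqref{eq:spread}. Since the matrices $\bR_k$ are diagonal,
\begin{equation}\label{eq:diag}
\sum_k\theta_ku_k[\bR_k\beb_k(i)]_m\ge\nu\sum_k\theta_k|u_k|\,|\bar e_{k,m}(i)|.
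\end{equation}
Now $|u_k|(\nu|\bar e_{k,m}(i)|-\kappa_m\gamma)=\nu u_k^2$, so~\eqref{eq:drift} gives $V(i+1)\le(1-2\mu\nu)V(i)+O(\mu^2)$. Hence $V(i)=O(\mu)$, and~\eqref{eq:spread} gives~\eqref{eq:entry}. It follows that $\E e_{k,m}^2(i)\le(\kappa_m\gamma/\nu)^2+O(\sqrt\mu)$. Summing over $m$ gives~\eqref{eq:worstnode}.
\end{proof}

\subsection{Deviation from the regularized minimizer}

Consider the unweighted $\ell_1$-norm, and let $\be_k^\star\triangleq\bw_k^\star-\bw_k^o$. The optimality conditions of~\eqref{eq:cost} provide, in each entry, forces
\[
f^\star_{k\ell}=-f^\star_{\ell k}\in\eta p_{k\ell}\Sgn(w^\star_\ell-w^\star_k).
\]
Their node totals $\bff_k^\star$ satisfy, for every cluster $\cC$,
\begin{equation}\label{eq:kkt}
\sum_{k\in\cC}\bff_k^\star=\sum_{k\in\cC}\bR_{x,k}\be_k^\star=\sum_{k\in\cC}\bR_k\be_k^\star.
\end{equation}
The last equality holds because the rows of $\bC$ sum to one.

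\begin{remark}\label{rem:conservative}
The term $(M-S)/9$ is due to the node-wise proximal step. Assume the hypotheses of Theorem~\ref{th:sparse}. A shared link contributes $f^\star_{k\ell}(w_k^\star-w_\ell^\star)\le0$ to $\be^{\star\top}\bff^\star$. Therefore~\eqref{eq:kkt} gives
\[
\nu\|\be^\star\|^2\le\be^{\star\top}\bff^\star\le\sum_{k,m}\tau_{k,m}|e^\star_{k,m}|\le\gamma\sqrt{NS}\,\|\be^\star\|,
\]
so the network MSD of $\bw^\star$ is at most $\gamma^2S/\nu^2$. Similarly, replace the proximal step by the subgradient step $w_k=\phi_k+\mu\sum_\ell\beta_{k\ell}\sign(\phi_\ell-\phi_k)$, in the spirit of~\cite{nassif2015}. The same calculation gives $\by^\top\bff\le\gamma\sqrt{NS}\|\by\|$. Then~\eqref{eq:energy}, with $B=\gamma\sqrt S$, bounds the network MSD by $\gamma^2S/\nu^2+O(\mu)$.
\end{remark}

\begin{theorem}\label{th:opt}
\textbf{\emph{(Optimization error)}} Let Assumptions~\ref{as:data} and~\ref{as:prim} hold with $\bA$ doubly stochastic. For the unweighted $\ell_1$-norm and arbitrary tasks,
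\begin{equation}
\frac1N\sum_k\E\|\bw_k(i)-\bw_k^\star\|^2\le\frac{\gamma^2M}{4\nu^2}+O(\mu).
\end{equation}
\end{theorem}

\begin{proof}
Work at iteration $i+1$. In each entry, let $v_k=\phi_k-w_k^\star$ and $h_k=\sum_\ell f_{\ell k}$, the sum now running over all links at $k$. Summing~\eqref{eq:reaction} over links and entries gives $\bff^\top(\bff+\bs h)\le0$. Hence $\|\bff+\bs h\|^2\le\bs h^\top(\bff+\bs h)$, and
\begin{equation}\label{eq:half}
\|\bff+\bs h\|\le\|\bs h\|\le\gamma\sqrt{NM}.
\end{equation}
The monotonicity of $\Sgn$ gives $(f_{k\ell}-f^\star_{k\ell})(v_\ell-v_k-\mu f_k)\ge0$. Consequently,
\[
(f_{k\ell}-f_{k\ell}^\star)(v_k-v_\ell)\le2\mu\gamma\eta p_{k\ell}.
\]
Summing over ordered pairs and entries, we obtain $\bs v^\top(\bff-\bs h-2\bff^\star)\le2NM\gamma^2\mu$. Since $2(\bff-\bff^\star)=(\bff+\bs h)+(\bff-\bs h-2\bff^\star)$, inequality~\eqref{eq:half} yields
\[
\bs v^\top(\bff-\bff^\star)\le\tfrac12\gamma\sqrt{NM}\,\|\bs v\|+NM\gamma^2\mu.
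\]
By~\eqref{eq:spread}, $\bs v$ differs from $\beb(i)-\be^\star$ by $O(\mu)$ in root mean square. Apply~\eqref{eq:drift} with $V_k(\bx)=\|\bx-\be_k^\star\|^2$. The gradient is constant on clusters, so~\eqref{eq:kkt} lets us replace $\bff_k-\bR_k\beb_k$ by $(\bff_k-\bff_k^\star)-\bR_k(\beb_k-\be_k^\star)$. We arrive at~\eqref{eq:energy} with $\beb-\be^\star$ in place of $\beb$ and $B=\gamma\sqrt M/2$, and conclude as in Theorem~\ref{th:sparse}.
\end{proof}

\section{Worst-case networks}\label{sec:examples}

We now show that none of the leading terms in Theorems~\ref{th:sparse}--\ref{th:opt} can be reduced. All examples satisfy Assumptions~\ref{as:data} and~\ref{as:prim}, and use $\bC=\bI$. We construct them with $s_{\max}=\nu=1$. This loses no generality: only the products $\eta p_{k\ell}$ matter, and multiplying the regressors and noises by $\sqrt\nu$ has the same effect as replacing $(\mu,\gamma)$ by $(\mu\nu,\gamma/\nu)$.

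Every node will have two links, each with $p_{k\ell}=1/2$. For the $\ell_1$-norm, a node with input $v$ whose neighbors have inputs $a$ and $b$ then outputs
\begin{equation}\label{eq:median}
P(v;a,b)=\med\big\{v-\mu\gamma,\ \med\{v,a,b\},\ v+\mu\gamma\big\}.
\end{equation}
Indeed, the penalty is constant between $a$ and $b$ and has slope $\pm\gamma$ outside. We use the following consequences.
\begin{itemize}
\item[(P1)] $P$ is nondecreasing in each argument. Adding a constant to all arguments adds it to $P$.
\item[(P2)] $P(v;a,b)\ge\min\{v,a\}$ and $P(v;v,b)=v$.
\item[(P3)] $P(v;a,b)=v+\mu\gamma$ if $a,b\ge v+\mu\gamma$, and $P(v;a,b)\ge v-\mu\gamma$ always.
\end{itemize}

\subsection{A two-cluster topology}

Take nodes $(q,j,t)$ with cluster $q\in\{1,2\}$, type $j\in\{1,2,3\}$, and index $t\in\{1,\dots,n\}$. Each cluster is fully connected. The links join $(1,j,t)$ to $(2,j',t)$ whenever $j\ne j'$. A node is thus linked to one node of each of the other two types, as in a triangle.

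Put $\varsigma_1=1$ and $\varsigma_2=-1$. The task of cluster $q$ has its first $S$ entries equal to $3\gamma\varsigma_q$ and its other entries equal to zero. In the shared entries $m>S$, errors and estimates therefore coincide. Given $\zeta>0$, our goal is to choose $\bA$ and the data so that, for all sufficiently small $\mu$, every initial condition, and every node $k$,
\begin{equation}\label{eq:goal}
\liminf_{i\to\infty}|\E e_{k,m}(i)|\ge\frac\gamma\nu-\zeta\quad(m\le S),\qquad
\liminf_{i\to\infty}\E e_{k,m}(i)\ge\frac{\kappa\gamma}\nu-\zeta\quad(m>S).
\end{equation}

The $n$ nodes with a given $(q,j)$ form a \emph{group}. Let $\langle\bpsi\rangle_{q,j}$ denote the average of $\bpsi_k$ over a group, and similarly for other quantities. The gradient noises of different nodes are conditionally independent. By~\eqref{eq:crude}, for small $\mu$ and large $i$,
\begin{equation}\label{eq:Xi}
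\Xi(i)\triangleq\max_{q,j}\|\langle\bxi(i)\rangle_{q,j}\|\qquad\text{satisfies}\qquad
\E\,\Xi(i)\le\sqrt{\frac{6K_0(2+\gamma^2M)}{n}}\triangleq\frac{K_1}{\sqrt n}.
\end{equation}
The data laws, and hence $K_1$, will not depend on $n$. The next lemma handles the distinct entries in both constructions.

\begin{lemma}\label{lem:distinct}
\textbf{\emph{(Distinct entries)}} Consider the unweighted $\ell_1$-norm and an entry $m\le S$. Suppose that, in both clusters, row $m$ of the $\bs\theta$-weighted average of the $\bR_k$ has diagonal element $\rho\ge1$ and no other nonzero element. Then every node $k$ of cluster $q$ satisfies
\[
\E\big(e_{k,m}(i)+\varsigma_q\gamma/\rho\big)^2=O(\mu).
\]
\end{lemma}

\begin{proof}
Centroids are constant on clusters, so the hypothesis implies~\eqref{eq:diag}. The proof of Theorem~\ref{th:perron} with $\kappa_m=1$ then gives $\E(|\bar e_{k,m}(i)|-\gamma)_+^2=O(\mu)$. Let $\Omega$ be the event that $|y_{k,m}(i+1)|>2\gamma$ for some $k$. By~\eqref{eq:spread} and Markov's inequality, $\mathbb P(\Omega)=O(\mu)$.

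Outside $\Omega$, the inputs to the proximal step are at least $\gamma$ in cluster $1$ and at most $-\gamma$ in cluster $2$. For $\mu<1$, this gives $f_{k,m}(i+1)=-\varsigma_q\gamma$. Put $a_k=\bar e_{k,m}(i)+\varsigma_q\gamma/\rho$. Since $|a_k|\le2\gamma+(|\bar e_{k,m}(i)|-\gamma)_+$, the Cauchy--Schwarz inequality gives $\E\{|a_k|1_\Omega\}=O(\mu)$. Therefore
\[
\E\big\{a_k\big(f_{k,m}(i+1)-\rho\,\bar e_{k,m}(i)\big)\big\}\le-\rho\,\E a_k^2+2\gamma\,\E\{|a_k|1_\Omega\}=-\rho\,\E a_k^2+O(\mu).
\]
Relation~\eqref{eq:drift} with $V_k(\bx)=(x_m+\varsigma_q\gamma/\rho)^2$ yields $\E a_k^2=O(\mu)$. The claim follows from~\eqref{eq:spread}.
\end{proof}

\subsection{Gaussian data}

In the first construction, correlations within the regressors convert the bias of one distinct entry into offsets of order $\mu$ between the three types. These offsets cancel within each cluster, so they have no effect on~\eqref{eq:cost}. They do, however, hold every shared entry in the extremal configuration of the triangle.

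\begin{theorem}\label{th:gauss}
\textbf{\emph{(Gaussian lower bound)}} Let $1\le S\le M-3$ and $\gamma,\nu,\zeta>0$. Consider the unweighted $\ell_1$-norm and Gaussian noise of any given variance. There exist $n$, a symmetric doubly stochastic $\bA$, and Gaussian regressors for which the two-cluster network satisfies~\eqref{eq:goal} with $\kappa=1/3$. In this network, $w^\star_{k,m}=w^o_{k,m}$ for all $k$ and all $m>S$.
\end{theorem}

\begin{proof}
\emph{Construction.} Partition $\{S+1,\dots,M\}$ into nonempty sets $G_1,G_2,G_3$. For $m\in G_{j'}$, define
\[
\lambda_m=\frac{M}{|G_{j'}|}\in[1,M],\qquad v_{j,m}=\begin{cases}2,&j=j',\\-1,&j\ne j'.\end{cases}
\]
Let $\bu_j\in\mathbb R^M$ have entries $\lambda_mv_{j,m}$ for $m>S$ and zero for $m\le S$. The entries of each $\bu_j$ sum to zero, and $\bu_1+\bu_2+\bu_3=\bs0$.

Let $\bb$ be the first unit vector. Let $\bs\Lambda$ be the orthogonal projector onto the vectors that are supported on the shared entries and have zero sum. Fix $\delta\in(0,1/2]$ and put $K=\max_j\|\bu_j\|^2/\delta$. Group $(q,j)$ has regression covariance
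\begin{equation}\label{eq:cov}
\bR_{q,j}=\bI+\delta\,\bb\bb^\top-\varsigma_q(\bb\bu_j^\top+\bu_j\bb^\top)+K\bs\Lambda.
\end{equation}
Since $|\bu_j^\top\bx|\le\sqrt{\delta K}\,\|\bs\Lambda\bx\|$, we have
\[
\bx^\top(\bR_{q,j}-\bI)\bx\ge\big(\sqrt\delta\,|x_1|-\sqrt K\,\|\bs\Lambda\bx\|\big)^2\ge0.
\]
The indicator vector of the shared entries is an eigenvector with eigenvalue $1$, so $\nu=1$. The combination step is
\begin{equation}\label{eq:Agauss}
\bphi_{(q,j,t)}=\frac12\langle\bpsi\rangle_{q,j}+\frac16\sum_{j'=1}^3\langle\bpsi\rangle_{q,j'}.
\end{equation}
Its cluster blocks are positive, symmetric, and doubly stochastic.

The average covariance in each cluster is $\bI+\delta\bb\bb^\top+K\bs\Lambda$. Cost~\eqref{eq:cost} therefore separates between the distinct and the shared entries. On the shared entries, the true value minimizes both the quadratic part and the penalty. This proves the statement about $\bw^\star$. Lemma~\ref{lem:distinct} applies with $\rho=1$ for $2\le m\le S$, and with $\rho=1+\delta$ for $m=1$. With $\gamma'\triangleq\gamma/(1+\delta)$, it shows that
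\begin{equation}\label{eq:D}
D(i)\triangleq\max_{k=(q,j,t)}|e_{k,1}(i)+\varsigma_q\gamma'|\qquad\text{satisfies}\qquad\E D(i)=O(\sqrt\mu).
\end{equation}

\emph{Comparison.} For $m>S$, put
\[
a_m=\lambda_m\gamma'-\frac\gamma3\ge\frac\gamma3,\qquad\pi_{j,m}=\Big(\frac\gamma3-a_m\Big)v_{j,m},
\]
and define
\[
Z(i)\triangleq\min_{k=(q,j,t)}\ \min_{m>S}\ \big[e_{k,m}(i)-\mu\pi_{j,m}\big].
\]
We follow the inequalities $e_{k,m}(i)\ge Z(i)+\mu\pi_{j,m}$ through the three steps of the algorithm.

For $k=(q,j,t)$ and $m>S$, the adaptation step reads
\[
\psi_{k,m}(i+1)=\big[((1-\mu)\bI-\mu K\bs\Lambda)\be_k(i)\big]_m+\mu\varsigma_qu_{j,m}e_{k,1}(i)+\mu\xi_{k,m}(i).
\]
If $\mu\le1/(1+K)$, the shared block of $(1-\mu)\bI-\mu K\bs\Lambda$ has nonnegative entries and row sums $1-\mu$. We also have $|u_{j,m}|\le2M$ and $\pi_{j,m}-\gamma'u_{j,m}=-2a_mv_{j,m}$. Hence, for a constant $K_2$,
\[
\psi_{k,m}(i+1)\ge(1-\mu)Z(i)-2\mu a_mv_{j,m}-2\mu MD(i)-K_2\mu^2+\mu\xi_{k,m}(i).
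\]
Since $\sum_jv_{j,m}=0$, the combination step~\eqref{eq:Agauss} halves the term in $v_{j,m}$. It also replaces the noise by a convex combination of group averages. Thus
\begin{equation}\label{eq:profile}
\phi_{k,m}(i+1)\ge Y-\mu a_mv_{j,m},\qquad Y\triangleq(1-\mu)Z(i)-\mu\big[2MD(i)+\Xi(i)+K_2\mu\big].
\end{equation}

Apply the proximal step to the lower bounds in~\eqref{eq:profile}. For $m\in G_{j'}$, the nodes of type $j'$ lie below both of their neighbors by $3\mu a_m\ge\mu\gamma$. They rise by $\mu\gamma$, by (P3). Every other node is level with one of its neighbors and does not move, by (P2). The displacement of type $j$ is therefore $\mu\gamma(v_{j,m}+1)/3$. By (P1),
\[
e_{k,m}(i+1)\ge Y-\mu a_mv_{j,m}+\mu\gamma(v_{j,m}+1)/3=Y+\mu\gamma/3+\mu\pi_{j,m}.
\]
We have shown that
\[
Z(i+1)\ge(1-\mu)Z(i)+\mu\big[\gamma/3-2MD(i)-\Xi(i)-K_2\mu\big].
\]
Taking expectations and using~\eqref{eq:Xi} and~\eqref{eq:D}, we obtain
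\[
\liminf_{i\to\infty}\E Z(i)\ge\gamma/3-K_1/\sqrt n-O(\sqrt\mu).
\]
To get~\eqref{eq:goal}, choose $\delta$ so that $\gamma-\gamma'<\zeta/2$, then $n$ so that $K_1/\sqrt n<\zeta/2$, and then take $\mu$ small.
\end{proof}

\begin{remark}
Repeating the proximal step does not remove this bias. Suppose that the nodes perform any fixed number of sweeps $w_k\leftarrow P(\phi_k;w_\ell,w_{\ell'})$, starting from $w=\phi$. The resulting map still satisfies (P1), moves each entry by at most $\mu\gamma$, and moves it by exactly $\mu\gamma$ toward the other cluster outside the event $\Omega$ of Lemma~\ref{lem:distinct}. It also has the same output on the lower bounds in~\eqref{eq:profile}. Theorem~\ref{th:gauss} therefore holds for it with the same proof.
\end{remark}

\subsection{White regressors}

In the second construction, all nodes have the same regressor and noise laws, and the offsets come from skewness. This covers identical tasks and every Perron ratio.

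\begin{theorem}\label{th:white}
\textbf{\emph{(Lower bound for every Perron ratio)}} Let $0\le S\le M$, $r\ge1$, and $\gamma,\nu,\zeta>0$. There exist $n$, a matrix $\bA$ with Perron ratio $r$, and finitely supported regressor and noise laws, the same at all nodes and with $\bR_{x,k}=\nu\bI$, for which the two-cluster network with the unweighted $\ell_1$-norm satisfies~\eqref{eq:goal} with $\kappa=r/(r+2)$. For $S=0$, the same holds for the reweighted $\ell_1$-norm with any given $\epsilon>0$.
\end{theorem}

\begin{proof}
\emph{Construction.} The combination step is
\begin{equation}\label{eq:Awhite}
\bs\chi_q\triangleq\frac{r\langle\bpsi\rangle_{q,1}+\langle\bpsi\rangle_{q,3}}{r+1},\qquad
\bphi_{(q,2,t)}=\bphi_{(q,3,t)}=\bs\chi_q,\qquad
\bphi_{(q,1,t)}=\Big(1-\frac1r\Big)\bs\chi_q+\frac1r\,\bpsi_{(q,2,t)}.
\end{equation}
Each cluster block is irreducible and has a positive diagonal element, so it is primitive. The step preserves the cluster sum with weights $(r,1,1)$ on the three types. Hence the Perron ratio is $r$.

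Fix $0<\delta\le1/\sqrt M$. Let $X$ equal $-\delta$ with probability $1/(1+\delta^2)$, and $1/\delta$ otherwise. It has mean zero and variance one. The entries of the regressors are independent copies of $X$. The noises are independent copies of $-\sigma X$, where $\sigma\delta^2=r\gamma+\gamma/\delta$.

Suppose that all $M+1$ copies of $X$ at node $k$ and time $i$ equal $-\delta$, and that $\|\be_k(i)\|\le\gamma/\delta$. Then $\bI-\bx_k\bx_k^\top$ has spectral norm at most one, so $\xi_{k,m}(i)\le-\sigma\delta^2+\gamma/\delta=-r\gamma$. By~\eqref{eq:crude} and Markov's inequality, for small $\mu$ and large $i$,
\begin{equation}\label{eq:rare}
\mathbb P\{\xi_{k,m}(i)>-r\gamma\}\le(M+1)\delta^2+2M\delta^2\le4M\delta^2.
\end{equation}

\emph{Comparison.} Lemma~\ref{lem:distinct} with $\rho=1$ handles the entries $m\le S$. Fix $m>S$ and omit this index. Put $b=\gamma(1-\kappa/r)$, so that $rb/(r+1)=\kappa\gamma$. Define
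\[
Z(i)\triangleq\min\Big\{\min_{q,t,\ j\in\{2,3\}}e_{(q,j,t)}(i),\ \ \min_q\,\langle e(i)\rangle_{q,1}-\mu b\Big\},
\qquad Y\triangleq(1-\mu)Z(i)-\mu\Xi(i)-\mu^2\gamma.
\]
Since $\psi_k(i+1)=(1-\mu)e_k(i)+\mu\xi_k(i)$, both clusters satisfy
\[
\chi_q\ge(1-\mu)(Z(i)+\mu\kappa\gamma)-\mu\Xi(i)\ge Y+\mu\kappa\gamma.
\]
Every node of type $2$ is linked to one of type $3$, and conversely. Property (P2) thus gives
\begin{equation}\label{eq:high}
e_{(q,j,t)}(i+1)\ge Y+\mu\kappa\gamma,\qquad j\in\{2,3\}.
\end{equation}

A node of type $1$ has two neighbors whose inputs are at least $Y+\mu\kappa\gamma$. By~\eqref{eq:Awhite}, its own input satisfies
\[
\phi_{(q,1,t)}(i+1)\ge Y+\mu\kappa\gamma+\frac\mu r\big(\xi_{(q,2,t)}(i)-\kappa\gamma\big).
\]
Apply the proximal step to these lower bounds. By (P3), the displacement is $\mu\gamma$ when $\xi_{(q,2,t)}(i)\le-r\gamma$, and at least $-\mu\gamma$ otherwise. Let $F_q(i)$ be the fraction of indices $t$ for which $\xi_{(q,2,t)}(i)>-r\gamma$. Using (P1) and averaging over $t$, we obtain
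\begin{equation}\label{eq:low}
\langle e(i+1)\rangle_{q,1}\ge Y+\mu\kappa\gamma+\mu b-\mu\Xi(i)-2\mu\gamma F_q(i).
\end{equation}
Inequalities~\eqref{eq:high} and~\eqref{eq:low} give
\begin{equation}\label{eq:Zwhite}
Z(i+1)\ge(1-\mu)Z(i)+\mu\big[\kappa\gamma-2\Xi(i)-2\gamma(F_1(i)+F_2(i))-\mu\gamma\big].
\end{equation}
By~\eqref{eq:Xi} and~\eqref{eq:rare},
\[
\liminf_{i\to\infty}\E Z(i)\ge\kappa\gamma-2K_1/\sqrt n-16\gamma M\delta^2-\mu\gamma.
\]
This bounds the mean error of types $2$ and $3$ from below. By~\eqref{eq:spread}, the bound extends to type $1$ up to $O(\mu)$. Choosing $\delta$ small, then $n$ large, and then $\mu$ small proves~\eqref{eq:goal}.

\emph{Reweighted norm.} Let $S=0$, and let $W(i)$ be the largest value of $|w_k(i)-w_\ell(i)|$ over the links. Each coefficient $\beta_{k\ell}(i)$ lies within $\gamma W(i-1)/(2\epsilon)$ of $\gamma/2$. If two $(1/\mu)$-strongly convex functions differ by an $L$-Lipschitz function, their minimizers are at most $\mu L$ apart. The output of the proximal step therefore lies within $\mu\gamma W(i-1)/\epsilon$ of~\eqref{eq:median}. Hence~\eqref{eq:Zwhite} holds with the additional term $-\gamma W(i-1)/\epsilon$ inside the brackets. It remains to show that $\E W(i)=O(\sqrt\mu)$.

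Let $\Delta(i)$ be the centroid of cluster $1$ minus that of cluster $2$. By~\eqref{eq:centroid},
\[
\Delta(i+1)=(1-\mu)\Delta(i)+\mu\Delta_f+\mu\Delta_\xi,
\]
where $\Delta_f$ and $\Delta_\xi$ are the corresponding differences of weighted average forces and noises. If
\[
|\Delta(i)|>\mu\gamma+2\max_k|y_k(i+1)-\bar e_k(i)|,
\]
Lemma~\ref{lem:link} shows that every link pulls the clusters together, so $\Delta(i)\Delta_f\le0$. Since $|\Delta_f|\le2\gamma$ always, \eqref{eq:spread} gives $\E\{\Delta(i)\Delta_f\}\le O(\mu)$. As $\Delta_\xi$ has conditional mean zero,
\[
\E\Delta^2(i+1)\le(1-\mu)^2\,\E\Delta^2(i)+O(\mu^2).
\]
Thus $\E\Delta^2(i)=O(\mu)$, and~\eqref{eq:spread} gives $\E W(i)=O(\sqrt\mu)$.
\end{proof}

\subsection{Single-node clusters}

The last example uses the stalling effect described in~\cite{friedman2007}.

\begin{theorem}\label{th:four}
\textbf{\emph{(Lower bound on the optimization error)}} Let $M\ge1$ and $\gamma,\nu,\zeta>0$, and consider the unweighted $\ell_1$-norm. There is a network of four single-node clusters, with $\bR_{x,k}=\nu\bI$ and Gaussian noise of sufficiently small positive variance, such that
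\[
\liminf_{i\to\infty}\big|\E w_{k,m}(i)-w^\star_{k,m}\big|\ge\frac{\gamma}{2\nu}-\zeta
\]
for all $k$ and $m$, every initial condition, and every $0<\mu<1/(M\nu)$.
\end{theorem}

\begin{proof}
Link the nodes in the cycle $1,2,3,4$. All task entries equal $\gamma$ at nodes $1$ and $2$, and $-\gamma$ at nodes $3$ and $4$. Then $\bw_k^\star=\bw_k^o/2$, since~\eqref{eq:kkt} holds for this choice with zero force on the links $\{1,2\}$ and $\{3,4\}$.

Let each regressor be uniform over the $2M$ signed coordinate vectors of length $\sqrt M$, and let the noise variance be $\sigma^2$. The matrix $\bx_k\bx_k^\top$ is diagonal, so
\[
y_{k,m}(i+1)=\big(1-\mu x_{k,m}^2(i)\big)e_{k,m}(i)+\mu x_{k,m}(i)z_k(i).
\]
Put $U(i)=\max\{0,-e_{1,m}(i),-e_{2,m}(i)\}$. Let $J(i)$ indicate that $x_{1,m}(i)$ and $x_{2,m}(i)$ are both nonzero. This event has probability $1/M^2$ and is independent of the past. By (P2), the new errors at nodes $1$ and $2$ are at least $\min\{y_{1,m}(i+1),y_{2,m}(i+1)\}$. Hence
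\[
U(i+1)\le(1-\mu MJ(i))U(i)+\mu\sqrt M\big(|z_1(i)|+|z_2(i)|\big),
\]
and $\limsup_i\E U(i)\le2M^{3/2}\sigma$. For $k\in\{1,2\}$ we have $w_{k,m}(i)-w^\star_{k,m}\ge\gamma/2-U(i)$. Nodes $3$ and $4$ are treated symmetrically. It suffices to take $\sigma\le\zeta/(2M^{3/2})$.
\end{proof}

\subsection{Exact worst-case values}

Write $\overline{\lim}$ for $\limsup_{\mu\to0}\limsup_{i\to\infty}$.

\begin{corollary}
\textbf{\emph{(Worst-case errors)}} Fix $M\ge1$, $0\le S\le M$, and $\gamma,\nu>0$. Consider algorithm~\eqref{eq:alg} with the unweighted $\ell_1$-norm. The suprema below range over networks, tasks, and data that have these parameters and satisfy Assumptions~\ref{as:data} and~\ref{as:prim}.
\begin{enumerate}
\item Over doubly stochastic $\bA$ and tasks differing in at most $S$ entries on each link,
\[
\sup\ \overline{\lim}\ \frac1N\sum_k\E\|\bw_k(i)-\bw_k^o\|^2=\frac{\gamma^2}{\nu^2}\Big(S+\frac{M-S}9\Big).
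\]
The value is unchanged if the regressors are required to be white. For $1\le S\le M-3$, it is also unchanged if the data are instead required to be Gaussian.
\item Over doubly stochastic $\bA$ and arbitrary tasks,
\[
\sup\ \overline{\lim}\ \frac1N\sum_k\E\|\bw_k(i)-\bw_k^\star\|^2=\frac{\gamma^2M}{4\nu^2}.
\]
\item Over diagonal covariances, matrices $\bA$ with a given Perron ratio $r$, and tasks with at least $M-S$ entries common to all clusters,
\[
\sup\ \overline{\lim}\ \max_k\|\E\bw_k(i)-\bw_k^o\|^2=\frac{\gamma^2}{\nu^2}\Big(S+\frac{r^2(M-S)}{(r+2)^2}\Big).
\]
\end{enumerate}
For $S=0$, items 1 and 3 also hold for the reweighted $\ell_1$-norm.
\end{corollary}

\begin{proof}
A squared bias never exceeds the corresponding mean-square deviation. The upper bounds are thus given by Theorems~\ref{th:sparse}, \ref{th:opt}, and~\ref{th:perron}. For the lower bounds, let $\zeta\to0$. Item 1 follows from Theorem~\ref{th:white} with $r=1$ and from Theorem~\ref{th:gauss}. Item 2 follows from Theorem~\ref{th:four}, and item 3 from Theorem~\ref{th:white}.
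\end{proof}

\section{Conclusion and perspectives}

We determined how much the bias bound of proximal multitask diffusion LMS can gain from the sparsity of task differences, for independent data, a fixed regularization strength, and a vanishing common step-size. With primitive doubly stochastic combinations and the $\ell_1$-norm, the factor $M$ in the network MSD can be replaced by $S+(M-S)/9$ and by nothing smaller. The term $(M-S)/9$ arises because a node-wise proximal step lets a link push both of its ends in the same direction. A subgradient step cannot do this, and it achieves the factor $S$.

Our examples describe the worst case. The two-cluster networks use large clusters, together with either a large eigenvalue spread or strongly skewed data. We have not determined the sharp constants for Gaussian data with a bounded eigenvalue spread or with identical tasks, nor the analogue of~\eqref{eq:main} when every cluster is a single node. Sharpness for the reweighted norm with $S\ge1$ also remains open.

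\end{document}
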